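# The Cost in Order of Imposing a Graph on an Autoregressive Moving-Average Model

Claude

*Autonomous unpublished manuscript*

***Abstract*— Take an $m$-dimensional autoregressive moving-average (ARMA) model with AR order $n\ge1$ and a scalar MA part, and suppose that its inverse spectral density is close to having $c$ prescribed zero entries. What order is needed to make these entries exactly zero? We show that, if the uniform relative Frobenius error to the sparsity pattern is less than one, a nearest spectral density with that pattern is again such an ARMA model, with both orders raised by at most $cn$. For paths, and for complete graphs with at most $m/3$ disjoint edges removed, this is exact in the worst case: if either order is one less, the error can be arbitrarily large although the distance to the pattern is arbitrarily small. For connected graphs of bounded degree the worst-case increase grows as $m^2n$. Within the class of AR models no bounded order suffices, unless the graph is a disjoint union of cliques. The upper bound does not depend on the conditioning of the spectrum, whereas the examples behind the lower bounds are necessarily ill-conditioned.**

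## I. Introduction

Let $\Phi$ be the positive definite spectral density of a real, $m$-dimensional, stationary Gaussian process. Components $k$ and $\ell$ are conditionally independent, given the others, precisely when

$$[\Phi(e^{i\theta})^{-1}]_{k\ell}=0\quad\text{for all }\theta \tag{I.1}$$

[3], [4]. A graphical model imposes (I.1) on all pairs outside the edge set $E$ of a graph $G$. Extending work on autoregressive (AR) models [5], Avventi, Lindquist and Wahlberg [1], [2] introduced graphical ARMA models

$$\Phi(z)=\psi(z)Q(z)^{-1}, \tag{I.2}$$

where $Q$ is a matrix pseudo-polynomial and $\psi$ is a scalar one. We call $n=\deg Q$ the AR order and $q=\deg\psi$ the MA order. All our results concern models of this form.

The identification procedure in [1] deletes the pairs whose estimated conditional coherence is small. It then selects $\psi$ by a minimax fit, of fixed order, under the resulting sparsity constraint. Behind this lies the expectation that a spectrum which is nearly of low order, and nearly sparse, is close to one that is both. In this paper we ask whether that is so. *If a model of order $n$ is close to some spectral density with graph $G$, of what order is the graphical model to which it is close?*

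Setting entries of $Q$ to zero does not settle the matter, since a small change in $Q$ may destroy positivity or alter $\Phi$ drastically. We therefore measure errors relative to $\Phi$. Let $c$ be the number of zero entries prescribed by (I.1), that is, twice the number of missing edges, and let $n\geq1$. We prove the following.

(i) If the relative distance to the pattern is less than one, it is attained by a graphical model of orders at most $(n+cn,\,q+cn)$ (Theorem 5).

(ii) If $G$ is a path, or a complete graph with at most $m/3$ disjoint edges removed, neither order can be lowered in the worst case. This remains so if the distance is assumed to be very small and an error by any fixed factor is accepted (Corollary 8).

(iii) On every connected graph of maximum degree $\Delta$ with $m\ge8\Delta^2$, the worst case needs orders of at least $m(m-1)n/(4\Delta^2)$ (Theorem 9). Chordless cycles give a quadratic obstruction that affects all but an arbitrarily small set of frequencies (Theorem 10).

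(iv) All nearly sparse AR models of order $n$ can be pruned within AR models of one bounded order if and only if $G$ is a disjoint union of cliques (Corollary 12). Hence an MA part may be needed even when the original model has none.

For example, pruning a ten-dimensional AR model of order 2 to a path can require AR order 146 and MA order 144.

To our knowledge, the question has not been raised before. The papers [1], [2], [5], [6] construct and estimate graphical models of a given order, without comparing the orders needed with and without the graph. Static Gaussian models are sparsified in relative error in [7], but there no order is involved.

The closest precedent for our upper bound is the rational Leech problem, where a stable contractive solution can be chosen with McMillan degree no larger than that of the data [8]. We need instead a solution that is real on the unit circle, under a pointwise hypothesis, and we obtain it by an alternation argument in the spirit of Chebyshev. The role of $\psi$ in the lower bounds is akin to that of the scalar multipliers needed for clique decompositions of sparse polynomial matrices [9]. The argument for cycles starts from the extreme sparse matrices of [10].

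Section II fixes notation and collects some tools. The upper and lower bounds are proved in Section III, and Section IV draws consequences for identification.

## II. Preliminaries

Let $\mathbb T$ be the unit circle and $\mathbb D$ the open unit disc. Pseudo-polynomials have real coefficients, and $F^*(z):=F(z^{-1})^{\mathsf T}$. As in [1], $\mathcal Q(m,n)$ is the set of $m\times m$ pseudo-polynomials $Q=Q^*$ of degree at most $n$ that are positive definite on $\mathbb T$. Inequalities between functions are understood pointwise on $\mathbb T$.

The graph is $G=(V,E)$, where $|V|=m\ge2$ and $E\subset V\times V$ is symmetric and contains the diagonal. Thus $c=m^2-|E|$. A matrix function *has pattern $E$* if its entries outside $E$ vanish identically. We write $\mathcal S_+^m(E)$ for the set of everywhere positive definite spectral densities whose inverses have pattern $E$, and set

$$\mathcal M(n,q):=\{\psi Q^{-1}: Q\in\mathcal Q(m,n),\ \psi\in\mathcal Q(1,q)\},\qquad \mathcal M_E(n,q):=\mathcal M(n,q)\cap\mathcal S_+^m(E).$$

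### *The distance to a sparsity pattern*

With $\|\cdot\|_F$ the Frobenius norm, define the relative error and the distance to the pattern by

$$d(\Phi,\tilde\Phi):=\sup_{\mathbb T}\big\|\Phi^{1/2}\tilde\Phi^{-1}\Phi^{1/2}-I\big\|_F,\qquad \rho_E(\Phi):=\inf_{\tilde\Phi\in\mathcal S_+^m(E)}d(\Phi,\tilde\Phi). \tag{II.1}$$

The infimum is over all graphical densities, rational or not.

Let $\Phi=\psi Q^{-1}\in\mathcal M(n,q)$. By spectral factorization, $Q=A^*A$, where $A$ is a real $m\times m$ polynomial of degree at most $n$, invertible on $\mathbb T$. Let $a_k$ be its columns. Any positive definite density $\tilde\Phi$ can be written uniquely as

$$\tilde\Phi^{-1}=\psi^{-1}A^*(I-X)A \tag{II.2}$$

with $X$ Hermitian, and it belongs to $\mathcal S_+^m(E)$ if and only if

$$a_k^*Xa_\ell=a_k^*a_\ell,\qquad (k,\ell)\notin E. \tag{II.3}$$

Take real and imaginary parts for $k<\ell$, and let $x\in\mathbb R^{m^2}$ be the coordinates of $X$ in an orthonormal basis of the Hermitian matrices. Then (II.3) becomes a system of $c$ equations

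$$L(\theta)x=b(\theta), \tag{II.4}$$

whose coefficients are real-valued trigonometric polynomials of degree at most $n$.

*Proposition 1:* We have $d(\Phi,\tilde\Phi)=\sup_{\mathbb T}\|X\|_F$. The matrix $L(\theta)$ has rank $c$ for all $\theta$, and

$$\rho:=\max_\theta\big(b^{\mathsf T}(LL^{\mathsf T})^{-1}b\big)^{1/2}\le\rho_E(\Phi). \tag{II.5}$$

*Proof:* The first claim holds because $\psi^{-1/2}A\Phi^{1/2}$ is unitary. The second holds because $X\mapsto A^*XA$ is a bijection of the Hermitian matrices. The quantity maximized in (II.5) is the least norm of a solution of (II.4), which gives the third. ■

### *Minimal polynomial bases*

We use the following consequence of Forney's theory of minimal bases and their duals [11].

*Theorem 2:* Let $F(u)$ be a real polynomial matrix of full row rank over $\mathbb R(u)$. Its kernel has a real polynomial basis matrix $W(u)$ that has full column rank at every $u\in\mathbb C$, and whose column degrees sum to at most the sum of the row degrees of $F$.

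### *Zeros of comparable pseudo-polynomials*

Call a finite set $Z\subset\mathbb D\setminus\{0\}$ *$R$-separated* if the hyperbolic distance between any two points of $Z\cup\{0\}$ exceeds $R$.

*Lemma 3:* For all $\nu\ge1$ and $C\ge1$ there is an $R=R(\nu,C)$ with the following property. Let $Z$ be $R$-separated and $\phi\in\mathcal Q(1,\nu)$. Suppose that each $\zeta\in Z$ is a zero of some $\phi_\zeta\in\mathcal Q(1,\nu)$ with $C^{-1}\phi\le\phi_\zeta\le C\phi$. Then $\deg\phi\ge|Z|$.

*Proof:* Each $\phi\in\mathcal Q(1,\nu)$ equals a constant times $|g|^2$ on $\mathbb T$, where $g$ is monic of degree $\nu$ with all its zeros in $\mathbb D$. Exactly $\deg\phi$ of these zeros differ from the origin. If $f$ corresponds in the same way to $\phi_\zeta$, then

$$|f(z)g(w)|\le C|f(w)g(z)|,\qquad z,w\in\mathbb T. \tag{II.6}$$

We claim that (II.6) places each zero of $f$ within a hyperbolic distance $R_0(\nu,C)$ of a zero of $g$. The lemma then follows with $R=2R_0$.

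An automorphism $\varphi$ of $\mathbb D$ satisfies $|\varphi(z)-\varphi(\zeta)|^2=|z-\zeta|^2|\varphi'(z)\varphi'(\zeta)|$. Hence (II.6) is preserved when $\varphi$ is applied to all zeros of $f$ and $g$. If the claim were false, there would therefore be a sequence of pairs satisfying (II.6), with $f(0)=0$ and all zeros of $g$ tending to $\mathbb T$. A limit pair satisfies $|f|\le\text{const}\cdot|g|$ on $\mathbb T$, and $g$ has $\nu$ zeros there, counted with multiplicity. So does $f$, which also vanishes at the origin. This is impossible for a monic polynomial of degree $\nu$. ■

## III. Main results

### *An upper bound for all graphs*

The least-norm solution of (II.4) has denominator $\det LL^{\mathsf T}$, of degree up to $2cn$. Cramer's rule gives solutions of degree at most $cn$, but without control of the norm. We show that the smaller degree and the optimal uniform norm can be had together.

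*Proposition 4:* Let $L$ and $b$ be $c\times p$ and $c\times1$ real-valued trigonometric polynomials of degree at most $n$. Suppose that, for each $\theta$, the matrix $L(\theta)$ has rank $c$ and $L(\theta)x=b(\theta)$ has a solution with $|x|\le\rho$. Then there are trigonometric polynomials $t>0$ and $s$, with values in $\mathbb R$ and $\mathbb R^p$ and of degree at most $cn$, such that

$$Ls=tb,\qquad |s|\le\rho t. \tag{III.1}$$

*Proof:* It suffices to find, for each $\gamma>\rho$, a solution of degree at most $cn$ with $|s|<\gamma t$. Indeed, normalize by $\max t=1$ and let $\gamma\downarrow\rho$. A limit point satisfies (III.1) with $t\ge0$ and $t\not\equiv0$. If $t(\theta_0)=0$, then $t$ and $s$ both vanish to second order at $\theta_0$, and the factor $1-\cos(\theta-\theta_0)$ can be cancelled. Finitely many cancellations give $t>0$. By scaling $b$, we may take $\gamma=1>\rho$.

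Put $F:=[-b\ \ L]$, and let $\mathcal X$ be the space of trigonometric polynomials $x=(t,s)$ of degree at most $cn$ with $Fx=0$. The functionals $x\mapsto y^{\mathsf T}x(\theta)$, where $y=(1,y')$ and $|y'|\le1$, form a compact subset of the dual of $\mathcal X$. If zero is outside its convex hull, then all of them are positive at some $x\in\mathcal X$. This means that $|s|<t$, as required.

Otherwise there are distinct $\theta_1,\dots,\theta_r$ and vectors $y_i=(y_{i0},y_i')$, with $y_{i0}>0$ and $|y_i'|\le y_{i0}$, such that

$$\sum_{i=1}^r y_i^{\mathsf T}x(\theta_i)=0\quad\text{for all }x\in\mathcal X. \tag{III.2}$$

We show that this is impossible.

Shift $\theta$ so that no $\theta_i$ equals $\pi$, and set $u=\tan(\theta/2)$. Multiplication by $(1+u^2)^j$ identifies trigonometric polynomials of degree at most $j$ with polynomials in $u$ of degree at most $2j$. Thus $F$ becomes a polynomial of degree at most $2n$, and $\mathcal X$ becomes the space of polynomial vectors in its kernel of degree at most $D:=2cn$. After positive rescaling of the $y_i$, (III.2) holds at real nodes $u_1<\dots<u_r$.

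Let $W$ be given by Theorem 2, with columns $W_j$ of degrees $d_j$. Then $\sum_jd_j\le D$, and the range of $W(u)$ is $\ker F(u)$ for every real $u$.

Choose $\beta\in(\rho,1)$ and put $J:=\operatorname{diag}(\beta^2,-I_p)$. For each real $u$, the space $\ker F(u)$ contains a vector on which the form $J$ is positive. Since $J$ has only one positive eigenvalue, it follows that

$$\Gamma:=W^{\mathsf T}JW$$

is invertible on $\mathbb R$, and that $J$ is negative definite on the $J$-orthogonal complement of $\ker F(u)$. Define the polynomials

$$\omega(u):=\prod_{i=1}^r(u-u_i),\qquad \xi(u):=\omega(u)\sum_{i=1}^r\frac{W(u_i)^{\mathsf T}y_i}{u-u_i},\qquad f:=\xi^{\mathsf T}(\operatorname{Adj}\Gamma)\,\xi .$$

We first bound the degree of $f$. Apply (III.2) to $u^\nu W_j$ for $0\le\nu\le D-d_j$. In the expansion at infinity of the $j$th component of $\xi/\omega$, the first $D-d_j+1$ coefficients then vanish. Hence $\deg\xi_j\le r-2-D+d_j$. The $(j,l)$ entry of $\operatorname{Adj}\Gamma$ has degree at most $2D-d_j-d_l$, so

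$$\deg f\le 2r-4. \tag{III.3}$$

Next we count its zeros. The function $w:=W\Gamma^{-1}\xi$ is continuous on $\mathbb R$, and $w^{\mathsf T}Jw=f/\det\Gamma$. At the nodes,

$$w(u_i)=\omega'(u_i)\hat y_i,\qquad \hat y_i:=(W\Gamma^{-1}W^{\mathsf T})(u_i)\,y_i .$$

Here $\hat y_i$ is the $J$-orthogonal projection of $J^{-1}y_i$ onto $\ker F(u_i)$. As $J$ is negative definite on the complement,

$$y_i^{\mathsf T}\hat y_i=\hat y_i^{\mathsf T}J\hat y_i\ge y_i^{\mathsf T}J^{-1}y_i=\beta^{-2}y_{i0}^2-|y_i'|^2>0. \tag{III.4}$$

In particular $|\hat y_i'|<|\hat y_{i0}|$. Thus $y_i^{\mathsf T}\hat y_i$ has the sign of $\hat y_{i0}$, and so $\hat y_{i0}>0$.

The numbers $\omega'(u_i)$ alternate in sign. The first component of $w$ therefore vanishes somewhere in each interval $(u_i,u_{i+1})$, and at such a point $w^{\mathsf T}Jw\le0$. At the nodes, $w^{\mathsf T}Jw>0$ by (III.4). Consequently $f\not\equiv0$, and $f$ has at least two zeros, counted with multiplicity, in each of $r-1$ intervals. This contradicts (III.3). ■

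*Theorem 5:* Let $\Phi\in\mathcal M(n,q)$. Suppose that the number $\rho$ in (II.5) is less than one, as is the case if $\rho_E(\Phi)<1$. Then there is a

$$\tilde\Phi\in\mathcal M_E(n+cn,\ q+cn)$$

such that $d(\Phi,\tilde\Phi)=\rho_E(\Phi)=\rho$.

*Proof:* Proposition 4, applied to (II.4), gives trigonometric polynomials $t>0$ and $S$ of degree at most $cn$ such that $S$ is Hermitian, $\|S\|_F\le\rho t$, and $A^*(tI-S)A$ has pattern $E$. Since $A$ has real coefficients, the pair $t(-\theta)$, $\overline{S(-\theta)}$ has the same properties. Averaging the two pairs, we may assume that $t$ and $S$ have real coefficients as functions of $z$. Since $\rho<1$,

$$\tilde Q:=A^*(tI-S)A\in\mathcal Q(m,n+cn),\qquad \tilde\psi:=t\psi\in\mathcal Q(1,q+cn). \tag{III.5}$$

The density $\tilde\Phi=\tilde\psi\tilde Q^{-1}$ corresponds to $X=S/t$ in (II.2). By Proposition 1, $d(\Phi,\tilde\Phi)\le\rho\le\rho_E(\Phi)\le d(\Phi,\tilde\Phi)$. ■

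### *Lower bounds*

Theorem 5 attains the optimal error. The lower bounds hold under a much weaker requirement. Call a pair of orders $(N,M)$ *adequate* for $(E,n,q)$ if there are constants $\varepsilon\in(0,\frac12]$ and $C\ge1$ such that, for every $\Phi\in\mathcal M(n,q)$ with $\rho_E(\Phi)<\varepsilon$, some $\tilde\Phi\in\mathcal M_E(N,M)$ satisfies

$$C^{-1}\Phi\le\tilde\Phi\le C\Phi. \tag{III.6}$$

The constants may depend on the graph and on all four orders. By Theorem 5, $(n+cn,q+cn)$ is adequate.

Our examples come from singular matrices with a common kernel. Let $H=H^*\ge0$ be a pseudo-polynomial of degree at most $n$. Let $K=K^*$ be real rational, with pattern $E$ and without poles on $\mathbb T$. We call $(H,K)$ an *$\varepsilon$-pair* if there is a $\sigma>0$ such that, at every point of $\mathbb T$, the nonzero eigenvalues of $H$ are at least $\sigma$ and

$$\ker H\subset\ker K,\qquad \|K-H\|_F<\varepsilon\sigma .$$

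*Lemma 6:* Let $(H,K)$ be an $\varepsilon$-pair with $\varepsilon\le\frac12$, and let $\psi\in\mathcal Q(1,q)$.

(a) We have $\frac12H\le K\le2H$, and $\rho_E\big(\psi(H+\eta I)^{-1}\big)<\varepsilon$ for all $\eta>0$.

(b) If $(N,M)$ is adequate with constants $\varepsilon$ and $C$, then there are a $\tilde\psi\in\mathcal Q(1,M)$ with $\max_{\mathbb T}\tilde\psi=1$, and a pseudo-polynomial $\tilde Q=\tilde Q^*$ of degree at most $N$ with pattern $E$, such that

$$C^{-1}\tilde\psi H\le\psi\tilde Q\le C\tilde\psi H. \tag{III.7}$$

*Proof:* Let $\Pi$ be the orthogonal projection onto the range of $H$. Then $K-H=\Pi(K-H)\Pi$ and $\sigma\Pi\le H$, which gives the first inequality in (a). Moreover, $(H+\eta I)^{-1/2}\Pi$ has operator norm at most $\sigma^{-1/2}$. Comparison with $\psi(K+\eta I)^{-1}\in\mathcal S_+^m(E)$ gives the second.

For (b), adequacy yields (III.7) with $H+\eta I$ in place of $H$. Normalize by $\max\tilde\psi=1$, which bounds $\tilde Q$, and take a limit point as $\eta\to0$. We obtain (III.7) with $\tilde\psi\ge0$ and $\tilde\psi\not\equiv0$. Write $\tilde\psi=\chi\tilde\psi_1$, where $\tilde\psi_1>0$ and all zeros of the pseudo-polynomial $\chi\geq0$ lie on $\mathbb T$. By (III.7), each entry of $\tilde Q$ is bounded by a multiple of $\chi$, and hence is divisible by $\chi$. Cancel $\chi$ and normalize again. ■

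A path in $G$ is *induced* if no other edge joins two of its vertices. In the next theorem, edges between different paths are allowed.

*Theorem 7:* Let $n\ge1$. Suppose that $G$ contains one or more vertex-disjoint induced paths, with $m_1,m_2,\ldots\ge3$ vertices, and put $c_0:=\sum_i(m_i-1)(m_i-2)$. Then every adequate pair satisfies

$$N\ge n+c_0n,\qquad M\ge q+c_0n .$$

*Proof:* Let $(N,M)$ be adequate with constants $\varepsilon$ and $C$, and let $R=R(N+M+q+1,4C^2)$ be given by Lemma 3. Put $j_0:=m^2n+q$. For a sufficiently large fixed $\lambda>1$ and all small $\delta>0$, the points

$$\pm(1-\delta\lambda^j),\qquad j=1,\dots,j_0, \tag{III.8}$$

form an $R$-separated set. We use each of them at most once. Choose $\psi\in\mathcal Q(1,q)$ vanishing at $q$ of them.

*Step 1: construction of an $\varepsilon$-pair.* Consider one of the paths, with vertices $0,1,\dots,p$ in order. For $k=0,\dots,p$, let $f_k$ be monic of degree $kn$ with zeros among the positive points (III.8). Let $g_k$ be monic of degree $(p-k)n$ with zeros among the negative ones. Let $v$ be the vector with components $v_k:=f_kg_k$. As $\delta\to0$,

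$$v_k\to v_k^0:=(z-1)^{kn}(z+1)^{(p-k)n}.$$

With $e_k$ the coordinate vectors, let $A_0$ and $B_\delta$ be the $p\times(p+1)$ matrices whose rows, for $k=1,\dots,p$, are

$$(z+1)^ne_k^{\mathsf T}-(z-1)^ne_{k-1}^{\mathsf T}\qquad\text{and}\qquad \frac{g_{k-1}}{g_k}\,e_k^{\mathsf T}-\frac{f_k}{f_{k-1}}\,e_{k-1}^{\mathsf T},$$

respectively. Then $A_0$ has rank $p$ everywhere, $A_0v^0=0$, and $B_\delta v=0$.

Moreover, $B_\delta\to A_0$ uniformly on $\mathbb T$. Indeed, $f_k/f_{k-1}$ is a product of $n\geq1$ linear factors tending to $z-1$, and of quotients $(z-\zeta)/(z-\zeta')$. These quotients are bounded on $\mathbb T$ by $1+\lambda^{j_0}$, and tend to one uniformly outside any neighborhood of $z=1$. Hence $f_k/f_{k-1}\to(z-1)^n$ uniformly. In the same way, $g_{k-1}/g_k\to(z+1)^n$.

There is also a *polynomial* annihilator of $v$ near $A_0$. The map $a\mapsto av^0$ sends the real polynomial rows of degree at most $n$ onto the polynomials of degree at most $(p+1)n$, because its range contains the basis $(z-1)^j(z+1)^{(p+1)n-j}$, $0\le j\le(p+1)n$. The kernel of a surjective linear map depends continuously on the map. Hence there are real polynomial matrices $A_\delta\to A_0$, of degree at most $n$, with $A_\delta v=0$. For small $\delta$, the kernel of $A_\delta$ at each point of $\mathbb T$ is spanned by $v$.

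Let $H$ and $K$ be block diagonal, with blocks $A_\delta^*A_\delta$ and $B_\delta^*B_\delta$ on each path and the identity on the remaining vertices. They have the same uniform limit, and the nonzero eigenvalues of $H$ stay bounded away from zero. Fix $\delta$ so small that $(H,K)$ is an $\varepsilon$-pair, write $B=B_\delta$, and let $\tilde\psi$ and $\tilde Q$ be given by Lemma 6(b).

*Step 2: the structure of $\tilde Q$.* Let $P$ be the principal block of $\tilde Q$ on one of the paths. It is tridiagonal, since the path is induced, and $Pv=0$ by (III.7). On $\mathbb T$, the matrix $B$ has full row rank and its kernel is spanned by $v$. Thus $P=B^*TB$ for a unique Hermitian $T$.

For $0<k<p$, columns $0,\dots,k-1$ of $B$ span the first $k$ coordinate directions of $\mathbb C^p$, and columns $k+1,\dots,p$ span the others. Since $P$ is tridiagonal, these two subspaces are $T$-orthogonal. Hence $T=\operatorname{diag}(\tau_1,\dots,\tau_p)$. By (III.7) and Lemma 6(a),

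$$(2C)^{-1}\tilde\psi\le\psi\tau_k\le2C\tilde\psi. \tag{III.9}$$

Define $w_k$ by

$$\tau_k=w_k\,(f_{k-1}g_k)(f_{k-1}g_k)^*. \tag{III.10}$$

Then $P_{k-1,k}=-w_kv_k^*v_{k-1}$ and $P_{k,k-1}=-w_kv_kv_{k-1}^*$. In particular, $w_k=w_k^*$ is real rational. The zeros of $v_k$ and $v_{k-1}$ are distinct and lie in $\mathbb D\setminus\{0\}$, so $v_k^*v_{k-1}$ and $v_kv_{k-1}^*$ have no common zero. Hence $w_k$ is a pseudo-polynomial.

The highest power in $v_k^*v_{k-1}$ is $z^{pn}$, so $\deg w_k\le N-pn$. Since $f_{k-1}g_k$ has degree $(p-1)n$, it follows from (III.9) and (III.10) that

$$\tau_k\in\mathcal Q(1,N-n).$$

*Step 3: counting zeros.* By (III.10), each zero of $f_1,\dots,f_{p-1},g_1,\dots,g_{p-1}$ is a zero of some $\tau_k$. This gives $p(p-1)n$ points for one path, and $c_0n$ points for all the paths together. By (III.9), all the $\tau_k$, from all the paths, are within a factor $4C^2$ of each other. Lemma 3 therefore yields $N-n\ge c_0n$.

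The functions $\psi\tau_k$ vanish also at the $q$ chosen zeros of $\psi$, and are within a factor $2C$ of $\tilde\psi$. Lemma 3 now yields $M\ge q+c_0n$. ■

*Corollary 8:* Let $n\ge1$ and $m\ge3$. Suppose that $G$ is a path, or a complete graph with at least one and at most $m/3$ disjoint edges removed. Then $(N,M)$ is adequate if and only if

$$N\ge n+cn\quad\text{and}\quad M\ge q+cn .$$

*Proof:* For a path, $c=(m-1)(m-2)=c_0$. In the second case, join each missing pair through its own unused vertex. This gives disjoint induced paths on three vertices, and again $c_0=c$. Apply Theorems 5 and 7. ■

Quadratic growth in $m$ does not require long induced paths.

*Theorem 9:* Let $n\ge1$, and let $G$ be connected, with at most $\Delta$ neighbors at each vertex and $m\ge8\Delta^2$. Then every adequate pair satisfies

$$\min\{N,\,M-q\}\ge\frac{m(m-1)n}{4\Delta^2}.$$

*Proof:* Let $\varepsilon$ and $C$ be the constants of adequacy, and put $R=R(N+M+q+1,C^2)$. Number the vertices $0,\dots,m-1$ so that each $k\ge1$ has an earlier neighbor, and let $\pi(k)$ be the earliest one. Choose disjoint sets $Z_0,\dots,Z_{m-1}\subset(0,1)$, with $R$-separated union, such that

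$$|Z_0|=q,\qquad |Z_k|=\lfloor n\pi(k)/\Delta\rfloor\quad(k\ge1).$$

Let $\psi\in\mathcal Q(1,q)$ vanish on $Z_0$.

Let $u_j$ be the monic polynomial of degree $jn$ that has a simple zero at each point of $Z_k$, for every later neighbor $k$ of $j$, and has its other zeros at the origin. This is possible because there are at most $\Delta$ such $k$, each with $\pi(k)\le j$. Successive division by $u_{k-1},\dots,u_0=1$ gives

$$u_k=\sum_{j<k}a_{kj}u_j,\qquad\deg a_{kj}\le n .$$

Put $v_k:=\delta^ku_k$. Let $A_\delta$ and $B_\delta$ have the rows

$$e_k^{\mathsf T}-\sum_{j<k}\delta^{k-j}a_{kj}e_j^{\mathsf T}\qquad\text{and}\qquad e_k^{\mathsf T}-\delta^{k-\pi(k)}\frac{u_k}{u_{\pi(k)}}e_{\pi(k)}^{\mathsf T},$$

respectively, for $k=1,\dots,m-1$. On $\mathbb T$ both have kernel spanned by $v$, and both tend uniformly to $[0\ \ I]$ as $\delta\to0$. Hence $(A_\delta^*A_\delta,B_\delta^*B_\delta)$ is an $\varepsilon$-pair for small $\delta$.

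Lemma 6(b) gives $\tilde\psi$ and $\tilde Q$, bounded uniformly in $\delta$, with $\tilde Qv=0$ on $\mathbb T$ and hence identically. Evaluate row $k\geq1$ of this identity at $\zeta\in Z_k$. For $j<k$, either $\tilde Q_{kj}\equiv0$ or $u_j(\zeta)=0$. Therefore

$$\tilde Q_{kk}(\zeta)u_k(\zeta)=-\sum_{j>k}\delta^{j-k}\tilde Q_{kj}(\zeta)u_j(\zeta)=O(\delta),$$

where $u_k(\zeta)\ne0$. Take a limit point as $\delta\to0$, and cancel zeros on $\mathbb T$ as in Lemma 6. Then $\tilde\psi>0$ and, for each $k\ge1$, the entry $\tilde Q_{kk}$ vanishes on $Z_k$ and satisfies

$$C^{-1}\tilde\psi\le\psi\tilde Q_{kk}\le C\tilde\psi .$$

Lemma 3, applied to the $\tilde Q_{kk}$ and then to the $\psi\tilde Q_{kk}$, shows that $N$ and $M-q$ are both at least $\sum_{k\ge1}|Z_k|$.

Finally, $\pi$ takes each value at most $\Delta$ times, so the $i$th smallest of the numbers $\pi(k)$ is at least $i/\Delta-1$. Hence

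$$\sum_{k\ge1}|Z_k|\ge(m-1)\Big(\frac{n(m-2\Delta)}{2\Delta^2}-1\Big)\ge\frac{m(m-1)n}{4\Delta^2}.\qquad■$$

Since $c<m^2$, Theorems 5 and 9 determine the worst-case increase up to a factor depending only on $\Delta$.

Some restriction on the graph is needed, as the star shows. Let $W$ be the block of $Q$ on the leaves, and write $Q=U^*\operatorname{diag}(W,\sigma)U$, where $U$ is block upper triangular with identity diagonal blocks and $\sigma$ is the Schur complement. If $\rho_E(\Phi)<\frac12$, some diagonal matrix lies between $\frac12W$ and $\frac32W$. Thus $W$ is within a factor 3 of its own diagonal part. Substituting this diagonal part for $W$ in the middle factor gives a function with the star pattern and denominator $(\det W)^2$. Hence, for the star, an increase of $2(m-1)n$ in both orders is adequate.

Theorems 7 and 9 do not exclude that (III.6) fails only on narrow frequency bands. For chordless cycles the failure is broadband, and no MA order repairs it. Frequencies are measured by $d\theta/2\pi$.

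*Theorem 10:* Suppose that $G$ has a chordless cycle with $\ell\ge4$ vertices, that $n\ge2$, and that $N<(\ell-1)(\ell-2)\lfloor n/2\rfloor$. For all $\varepsilon\in(0,\frac12]$ and $C\ge1$ there is an AR model $\Phi\in\mathcal M(n,0)$ with $\rho_E(\Phi)<\varepsilon$ and the following property. For every $M$ and every $\tilde\Phi\in\mathcal M_E(N,M)$, the frequencies at which (III.6) holds form a set of measure less than $\varepsilon$.

*Proof:* Index the cycle by $k=1,\dots,\ell$, modulo $\ell$. Let $A$ be a real $(\ell-2)\times\ell$ matrix of full rank, and let $p_k\in\mathbb R^2$ be the rows of a basis matrix of its kernel. With suitable signs, the minors $d_{jk}(A)$ omitting columns $j$ and $k$ are a common nonzero multiple of $\det(p_j,p_k)$.

If all $d_{k,k+1}(A)$ are nonzero, define a symmetric matrix $K(A)$, supported on the cycle and the diagonal, by

$$K_{k,k+1}=-\frac{\alpha}{d_{k,k+1}},\qquad K_{kk}=\frac{\alpha\,d_{k-1,k+1}}{d_{k-1,k}\,d_{k,k+1}},$$

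where $\alpha$ is a constant. The identity

$$d_{k,k+1}p_{k-1}-d_{k-1,k+1}p_k+d_{k-1,k}p_{k+1}=0$$

shows that $K(A)$ annihilates $\ker A$.

Let $K_0$ be the symmetric matrix with $2\cos(\pi/\ell)$ on the diagonal, $-1$ at $(k,k+1)$ for $k<\ell$, $+1$ at $(\ell,1)$, and zeros off the cycle. Its eigenvalues are $2\cos(\pi/\ell)-2\cos((2j+1)\pi/\ell)$. Hence $K_0=A_0^{\mathsf T}A_0$ with $A_0$ of size $(\ell-2)\times\ell$, and the kernel is given by $p_k=(\cos(k\pi/\ell),\sin(k\pi/\ell))$. Substitution shows that $K(A_0)=K_0$ for a suitable $\alpha$, which we fix.

The minors $d_{k,k+1}$ are irreducible, pairwise nonproportional polynomials in the entries of $A$, and none vanishes at $A_0$. Any two of them vanish together on a set of complex codimension two, which a generic line through $A_0$ avoids. For a generic real $A_1$, the polynomials $u\mapsto d_{k,k+1}(A_0+uA_1)$ are therefore pairwise coprime and of degree $\ell-2$. Put

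$$h:=\lfloor n/2\rfloor,\qquad y:=\cos\theta,\qquad A(y):=A_0+\delta y^hA_1 .$$

Then the polynomials $D_k(y):=d_{k,k+1}(A(y))$ are pairwise coprime and of degree $(\ell-2)h$.

For a small fixed $\delta>0$, the functions $H:=A(y)^{\mathsf T}A(y)$ and $K(A(y))$, extended by the identity off the cycle, form an $\varepsilon$-pair. We claim that $\Phi=(H+\eta I)^{-1}$ has the stated property for some $\eta>0$.

If not, there are $\eta_j\to0$ and models $\tilde\psi_j\tilde Q_j^{-1}$, of AR order at most $N$ and with pattern $E$, that satisfy (III.6) on sets $\Omega_j$ of measure at least $\varepsilon$. Let $P_j$ be the block of $\tilde Q_j$ on the cycle, and normalize so that $\max\operatorname{tr}P_j=1$. Passing to a subsequence, we may assume that $P_j\to P\ge0$, with $P\not\equiv0$. On $\Omega_j$, each unit vector $v\in\ker A(y)$ satisfies

$$v^*P_jv\le C\eta_j\tilde\psi_j\le\frac{C^2\eta_j}{\operatorname{tr}A(y)^{\mathsf T}A(y)} .$$

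Thus $P$ annihilates $\ker A(y)$ on $\limsup\Omega_j$, a set of positive measure.

This kernel has a real basis, so we may replace $P$ by its entrywise real part. The latter is a nonzero real symmetric polynomial in $y$ of degree at most $N$. As the cycle is chordless, for infinitely many $y$ we have

$$P_{k-1,k}\,p_{k-1}+P_{kk}\,p_k+P_{k,k+1}\,p_{k+1}=0. \tag{III.11}$$

Taking the determinant with $p_k$ shows that the polynomial $P_{k,k+1}D_k$ is the same for all $k$. It is nonzero, since otherwise (III.11) would give $P\equiv0$. Being divisible by each $D_k$, it is divisible by their product. Hence $N\ge\deg P_{12}\ge(\ell-1)(\ell-2)h$, a contradiction. ■

In particular, the Itakura–Saito divergence

$$\int_{-\pi}^{\pi}\big[\operatorname{tr}(\Phi\tilde\Phi^{-1})-\log\det(\Phi\tilde\Phi^{-1})-m\big]\frac{d\theta}{2\pi}$$

is at least $(1-\varepsilon)(\log C-1)$ for all these models, and so can be made arbitrarily large.

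## IV. Consequences for the identification of graphical models

### *Imposing the true graph*

Suppose that the graph of the process is known. The next result compares the approximations available with and without the sparsity constraint.

*Corollary 11:* Let $\Phi_0\in\mathcal S_+^m(E)$, and suppose that some $\Phi\in\mathcal M(n,q)$ satisfies $d(\Phi,\Phi_0)\le\varepsilon<1$. Then some $\tilde\Phi\in\mathcal M_E(n+cn,q+cn)$ satisfies

$$d(\tilde\Phi,\Phi_0)\le\frac{2\varepsilon}{1-\varepsilon}.$$

*Proof:* Take $\tilde\Phi$ from Theorem 5. The functions $X$ and $X_0$ that represent $\tilde\Phi$ and $\Phi_0$ in (II.2) have Frobenius norm at most $\varepsilon$, and

$$d(\tilde\Phi,\Phi_0)=\sup_{\mathbb T}\big\|(I-X)^{-1/2}(X-X_0)(I-X)^{-1/2}\big\|_F.\qquad■$$

Conversely, take a graph as in Corollary 8 and fix orders with $N<n+cn$ or $M<q+cn$. For any $\varepsilon$ and $C$, there is then a $\Phi_0\in\mathcal S_+^m(E)$ that an unconstrained model in $\mathcal M(n,q)$ fits to within $\varepsilon$, while no model in $\mathcal M_E(N,M)$ comes within a factor $C$. A poor constrained fit at a fixed order is therefore not, by itself, proof that the graph is wrong.

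### *Deleting one edge*

Suppose that only the pair $\{k,\ell\}$ is deleted. Its conditional coherence has modulus $r=|Q_{k\ell}|/\sqrt{Q_{kk}Q_{\ell\ell}}<1$. At a fixed frequency, rescale $a_k$ and $a_\ell$ to unit vectors with $a_k^*a_\ell=r$. The least-norm solution of (II.3) is

$$X=\frac{r}{1+r^2}(a_ka_\ell^*+a_\ell a_k^*),\qquad \|X\|_F^2=\frac{2r^2}{1+r^2}<1 .$$

Hence Theorem 5 always applies. An edge can be deleted from any model in $\mathcal M(n,q)$ with the optimal error $\max_{\mathbb T}\sqrt{2r^2/(1+r^2)}$, using orders $(3n,q+2n)$. For $m\ge3$ and $n\geq1$, Corollary 8 shows that both orders are needed in the worst case.

### *The need for a moving-average part*

*Corollary 12:* Let $n\ge1$. There is an $N$ such that $(N,0)$ is adequate for $(E,n,0)$ if and only if every connected component of $G$ is complete. In that case $N=n$ suffices.

*Proof:* A connected graph that is not complete contains an induced path on three vertices, and Theorem 7 then gives $M\ge2n$.

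If all components are complete and $\rho_E(Q^{-1})<\frac12$, there is a block diagonal $K$ with $\frac12Q\le K\le\frac32Q$. The same inequalities hold with $Q$ replaced by its block diagonal part. That part is therefore within a factor 3 of $Q$. ■

### *Computation and conditioning*

When $\rho<1$, the model in Theorem 5 can be computed as follows.

(i) Factor $Q=A^*A$ and evaluate $\rho$ from (II.5).

(ii) Find $t$ and $s$ of degree at most $cn$, with $t$ of mean one, such that

$$Ls=tb,\qquad\begin{bmatrix}\rho^2t&s^{\mathsf T}\\ s&tI\end{bmatrix}\ge0 .$$

This is a semidefinite feasibility problem in the coefficients, and it is solvable by Proposition 4.

(iii) Cancel any zeros of $t$ on $\mathbb T$, symmetrize, and form (III.5).

The examples of Section III are ill-conditioned, and they have to be. Suppose that $Q$ has condition number at most $\kappa$ at every frequency and that $\kappa\rho_E(\Phi)<1$. Let $Q_E$ be obtained from $Q$ by setting the entries outside $E$ to zero. It is the nearest matrix with pattern $E$ in Frobenius norm, so $\|Q-Q_E\|_F\le\lambda_{\max}(Q)\rho_E(\Phi)$. Hence $\psi Q_E^{-1}\in\mathcal M_E(n,q)$, with error at most $\kappa\rho_E(\Phi)$. The increase in order in Theorem 5 is what removes the factor $\kappa$.

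## V. Conclusions

For ARMA models with a scalar MA part and within relative distance one of a sparsity pattern, each prescribed zero of the inverse spectrum costs at most $n$ in both orders. At this price the pruned model is as accurate as any graphical spectral density. In the worst case over conditioning, the price is exact for paths and for complete graphs with at most $m/3$ disjoint edges removed, and it is of the right magnitude for connected graphs of bounded degree. The MA part of [1] is what makes a bounded price possible, except on disjoint unions of cliques.

We have not determined the exact worst-case orders for an arbitrary graph, and the star shows that they are not always governed by $c$. It also remains open how they depend on a bound on the condition number.
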